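\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\done}{\hfill$\blacksquare$\medskip}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\begin{frontmatter}

\title{Necessary and Sufficient Conditions and Last-Iterate Rates for the Primal-Dual Algorithm in Distributed Constrained Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper concerns the projected primal-dual algorithm of Lei, Chen and Fang, by which a network of agents minimizes a sum of convex costs over an intersection of private convex sets. Let $\alpha$ be the step size, $\kappa_n$ the largest Laplacian eigenvalue, and $l$ the Lipschitz constant of the gradients. The original convergence theorem requires $\alpha\kappa_n\le 1/2$ and $\alpha l<3/2$. We prove that the algorithm, run on an arbitrary weighted digraph, solves every problem that admits Lagrange multipliers if and only if the graph is undirected and connected, $\alpha\kappa_n<1$, and $\alpha l<\frac32+\frac12(1-\alpha\kappa_n)^2$. Throughout this region, the objective error and the consensus error are $o(1/\sqrt k)$ at the last iterate and $O(1/k)$ at the time average, for arbitrary closed convex constraints. The exponent $1/2$ is sharp for the residual on every connected undirected graph. Convergence and the rates extend to locally Lipschitz gradients. The proofs use two explicit frequency-domain multipliers, because monotonicity of the normal cones is not sufficient once $\alpha\kappa_n>2/3$.
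\end{abstract}
\end{frontmatter}

\section{Introduction}

Many tasks in networked estimation and control lead to optimization problems whose data are scattered among agents. Primal methods, such as the projected subgradient method \cite{NOP}, need vanishing step sizes to reach an exact solution. Primal-dual methods \cite{WE,EXTRA,PGEXTRA,LCF} reach one with a constant step size, and a basic question is how large that step size may be.

We consider $n$ agents that minimize $\sum_{i=1}^n f_i(x)$ over $\bigcap_{i=1}^n\Omega_i$, where only agent $i$ knows the smooth convex function $f_i$ and the closed convex set $\Omega_i$. Lei, Chen and Fang \cite{LCF} proposed a projected gradient descent-ascent iteration on an augmented Lagrange function. Their main theorem states that it converges on a connected undirected graph when
\begin{equation}\label{old}
\alpha\kappa_n\le\tfrac12,\qquad \alpha l<\tfrac32 .
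\end{equation}
Here $\alpha$ is the step size, $\kappa_n$ is the largest Laplacian eigenvalue, and $l$ is a global or local Lipschitz constant of the gradients. For problems without constraints they also obtained the rate $O(1/k)$ for the time averages.

Our main contribution is to replace \eqref{old}, for the same algorithm, by
\begin{equation}\label{new}
\alpha\kappa_n<1,\qquad \alpha l<\tfrac32+\tfrac12(1-\alpha\kappa_n)^2 ,
\end{equation}
and to show that no further relaxation is possible. On each connected undirected graph, both inequalities in \eqref{new} are necessary. On each graph with nonsymmetric weights, the algorithm fails on some problem, however small the step size. We also prove rates for the constrained problem in the whole region \eqref{new}: $o(1/\sqrt k)$ for the last iterate and $O(1/k)$ for the time average.

The closest earlier results on step sizes are the following. The algorithm is an instance of PG-EXTRA \cite{PGEXTRA} with mixing matrices $W=I-\alpha\mathcal L$ and $\widetilde W=I-\alpha\mathcal L+\alpha^2\mathcal L^2$, where $\mathcal L$ is the Laplacian. The assumption $\widetilde W\preceq(I+W)/2$ made there is again $\alpha\kappa_n\le1/2$. The enlarged ranges for PG-EXTRA in \cite{LiYan,YanLi} concern the different choice $\widetilde W=(I+W)/2$. If the costs are linear and the graph is complete with equal weights, the algorithm is the Chambolle--Pock method with extrapolation parameter $(1-\alpha\kappa_n)/(\alpha\kappa_n)$. In this special case, Banert, Upadhyaya and Giselsson \cite{BUG} cover $\alpha\kappa_n<2/3$, and the recent theorem of Upadhyaya \cite{Upa} reaches $\alpha\kappa_n\approx0.91$. These two results contain no gradient step. They also do not apply to general graphs, where the extrapolation parameter changes from one Laplacian eigenspace to another.

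Ergodic and last-iterate rates are known for primal-dual splitting methods in the ranges where the iteration is an averaged operator \cite{Davis,DY,DaiYan}. The last-iterate bounds there come from the monotone decrease of the residual. No such operator-theoretic argument is available for $\alpha\kappa_n>2/3$ (Example 5.2). We prove instead that the residual never exceeds a fixed multiple of any of its earlier values. As for directed graphs, Gharesifard and Cort\'es \cite{GC} showed that the unconstrained continuous-time dynamics is unstable on some weight-balanced digraphs. With constraints, we obtain divergence on all strongly connected weight-balanced digraphs whose weights are not symmetric.

The method comes from absolute stability theory. We use multipliers of O'Shea--Zames--Falb type \cite{OShea,ZF,WB} and a continuation argument in the spirit of \cite{MR}. Such tools were brought to optimization in \cite{LRP}, and related numerical certificates for primal-dual methods appear in \cite{VSL}. The work here lies in constructing multipliers that lose nothing in the region \eqref{new}, one for the iterates and one for their increments.

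Section 2 collects the background and states the problem. Section 3 recalls the algorithm and puts it in error coordinates. Section 4 contains the theorems and their proofs. Section 5 gives three examples, and Section 6 concludes.

\section{Preliminaries and Problem Statement}

We fix the notation for graphs and convex functions, and then state the problem and the assumptions.

\subsection{Graph Theory}

A network of $n\ge2$ agents is a weighted digraph $\mathcal G$ with weights $a_{ij}\ge0$, where $a_{ij}>0$ means that agent $i$ receives data from agent $j$. Its Laplacian is defined by $(\mathcal Lv)_i=\sum_ja_{ij}(v_i-v_j)$, so that $\mathcal L\mathbf 1=0$. By Gershgorin's theorem, the nonzero eigenvalues of $\mathcal L$ have positive real part. The graph is \emph{undirected} if $a_{ij}=a_{ji}$ for all $i,j$. In that case $\mathcal L$ is positive semi-definite, its largest eigenvalue is denoted by $\kappa_n$, and $\ker\mathcal L=\R\mathbf 1$ exactly when $\mathcal G$ is connected.

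\subsection{Gradient, Projection Operator and Normal Cone}

For a closed convex set $\Omega$, let $P_\Omega$ be the projection, $N_\Omega$ the normal cone, and $\iota_\Omega$ the function equal to $0$ on $\Omega$ and $+\infty$ elsewhere. For a closed proper convex function $\Theta$, let $\partial\Theta$ be the subdifferential, $\Theta^{\#}$ the Fenchel conjugate, and $\prox_\Theta=(I+\partial\Theta)^{-1}$ the proximal map, which is nonexpansive. We call $\Theta$ \emph{centered} if it is closed and convex and $\Theta\ge\Theta(0)=0$. We call it \emph{$\beta$-smooth} if it is finite and differentiable everywhere, with $\beta$-Lipschitz gradient.

\begin{lem}\label{conj}\cite[Theorem 18.15]{BC}
Let $\beta>0$. A closed proper convex function $F$ is $\beta$-smooth if and only if $\Phi=F^{\#}-\frac1{2\beta}\|\cdot\|^2$ is convex.
\end{lem}

Since $x\in\partial F^{\#}(\nabla F(x))$, the sum rule then gives
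\begin{equation}\label{Phi}
x-\nabla F(x)/\beta\in\partial\Phi(\nabla F(x)).
\end{equation}
In particular, $\Phi$ is centered if $F$ is. The next lemma uses the interpolation construction of \cite{THG}.

\begin{lem}\label{ext}
Let $F$ be convex and differentiable, and let $\nabla F$ be $\beta$-Lipschitz on the ball $\|x\|\le3r$. Then there is a $\beta$-smooth convex function with the same values and gradients as $F$ on the ball $\|x\|\le r$.
\end{lem}
\textbf{Proof:} Let $\|x\|,\|u\|\le r$ and $v=u-(\nabla F(u)-\nabla F(x))/\beta$. Then $\|v\|\le3r$, so
\[
F(x)+\ip{\nabla F(x)}{v-x}\le F(v)\le F(u)+\ip{\nabla F(u)}{v-u}+\tfrac\beta2\|v-u\|^2 .
\]
This rearranges to $F(u)\ge F(x)+\ip{\nabla F(x)}{u-x}+\frac1{2\beta}\|\nabla F(u)-\nabla F(x)\|^2$. Hence, at $q=\nabla F(x)$, the maximum in
\[
E(q)=\max_{\|u\|\le r}\Big\{\ip qu-F(u)+\tfrac1{2\beta}\|q-\nabla F(u)\|^2\Big\}
\]
is attained at $u=x$. It follows that $x\in\partial E(\nabla F(x))$ and $E^{\#}(x)=F(x)$. Since $E-\frac1{2\beta}\|\cdot\|^2$ is convex, $E^{\#}$ has the required properties by Lemma \ref{conj}. \done

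\subsection{Problem Formulation}

The problem is
\begin{equation}\label{prob}
\text{minimize } f(x)=\sum_{i=1}^nf_i(x)\quad\text{subject to } x\in\Omega_o=\bigcap_{i=1}^n\Omega_i ,
\end{equation}
where each $f_i:\R^m\to\R$ is convex and differentiable, and each $\Omega_i\subset\R^m$ is closed and convex. Its optimal value is $f^*$. We use the following conditions.
\begin{description}
\item[A1] There is $x^*\in\Omega_o$ with $-\nabla f(x^*)\in\sum_{i=1}^nN_{\Omega_i}(x^*)$.
\item[A2] $\mathcal G$ is undirected and connected.
\item[A3] Each $\nabla f_i$ is locally Lipschitz.
\end{description}
Condition A1 holds if \eqref{prob} has a solution and the relative interiors of the $\Omega_i$ have a common point \cite[Corollary 23.8.1]{Roc}. For $l\ge0$, let $\mathcal P(l)$ be the class of problems \eqref{prob}, in any dimension $m$, that satisfy A1 and have $l$-smooth costs $f_i$.

\section{Algorithm Description}

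We recall the saddle point formulation and the algorithm from \cite{LCF}, and then derive the recursion to be analyzed.

\subsection{An Equivalent Problem}

Put $X=\mathrm{col}\{x_1,\dots,x_n\}$, $\widetilde f(X)=\sum_if_i(x_i)$, $\Omega=\prod_i\Omega_i$ and $\mathbf L=\mathcal L\otimes I_m$. Under A2, problem \eqref{prob} amounts to minimizing $\widetilde f$ over $\Omega$ subject to $\mathbf LX=0$. The saddle points of $\phi(X,\Lambda)=\widetilde f(X)+\ip\Lambda{\mathbf LX}$ in $\Omega\times\R^{mn}$ are the pairs satisfying
\begin{equation}\label{kkt}
X^*\in\Omega,\qquad\mathbf LX^*=0,\qquad-\nabla\widetilde f(X^*)-\mathbf L\Lambda^*\in N_\Omega(X^*).
\end{equation}
For such a pair, $X^*=\mathbf 1\otimes x^*$ with $x^*$ optimal for \eqref{prob}. The range of $\mathbf L$ consists of the vectors whose blocks sum to zero. Hence A1 is equivalent to the existence of a saddle point, which the theorem in \cite{LCF} also needs.

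\subsection{Distributed Primal-Dual Algorithm}

Starting from arbitrary initial values, agent $i$ performs
\begin{equation}\label{alg}
\begin{aligned}
x_{i,k+1}&=P_{\Omega_i}\Big\{x_{i,k}-\alpha\nabla f_i(x_{i,k})-\alpha\sum_{j}a_{ij}\big(\lambda_{i,k}-\lambda_{j,k}+x_{i,k}-x_{j,k}\big)\Big\},\\
\lambda_{i,k+1}&=\lambda_{i,k}+\alpha\sum_ja_{ij}(x_{i,k}-x_{j,k}),
\end{aligned}
\end{equation}
with $\alpha>0$. In terms of the stacked vectors and $S=\alpha\mathbf L$,
\[
X_{k+1}=P_\Omega\{X_k-\alpha\nabla\widetilde f(X_k)-S(\Lambda_k+X_k)\},\qquad\Lambda_{k+1}=\Lambda_k+SX_k .
\]
The iteration is defined on any digraph. Under A2, its fixed points are the solutions of \eqref{kkt}.

Assume A1 and A2, and fix a saddle point $(X^*,\Lambda^*)$. Set
\[
x_k=X_k-X^*,\qquad y_k=\Lambda_{k+1}-\Lambda^*,\qquad w_k=(x_k,y_k),\qquad D=S-S^2,
\]
and
\[
F(x)=\alpha\big[\widetilde f(X^*+x)-f^*-\ip{\nabla\widetilde f(X^*)}x\big],\qquad
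\psi(x)=\iota_\Omega(X^*+x)+\ip{\alpha\nabla\widetilde f(X^*)+S\Lambda^*}x .
\]
Both functions are centered, by convexity and \eqref{kkt}. Since $S(\Lambda_k+X_k)=S\Lambda_{k+1}+DX_k$, the algorithm becomes
\begin{equation}\label{err}
x_{k+1}=\prox_\psi\big(x_k-Dx_k-Sy_k-\nabla F(x_k)\big),\qquad y_{k+1}=y_k+Sx_{k+1}.
\end{equation}

\section{Convergence Analysis}

Section 4.1 states three theorems, which are proved in Sections 4.2--4.4.

\subsection{Main Results}

Fix numbers $\sigma$ and $\beta$ with
\begin{equation}\label{region}
0<\sigma<1,\qquad0<\beta<2-\sigma+\tfrac12\sigma^2=\tfrac32+\tfrac12(1-\sigma)^2 .
\end{equation}
The symbols $C,C_0,C_1$ denote positive constants that depend only on $\sigma$ and $\beta$, and the value of $C$ may change from line to line. Define the distance to the saddle point and the residual by
\begin{align*}
d_k&=\|w_k\|=\big(\|X_k-X^*\|^2+\|\Lambda_{k+1}-\Lambda^*\|^2\big)^{1/2},\\
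e_k&=\|w_k-w_{k-1}\|=\big(\|X_k-X_{k-1}\|^2+\alpha^2\|\mathbf LX_k\|^2\big)^{1/2}.
\end{align*}

\begin{thm}\label{thm1}
There is a constant $C_0$ with the following property. Assume A1--A3, and let $(X^*,\Lambda^*)$ be a saddle point. Let $l_r$ be a Lipschitz constant of $\nabla\widetilde f$ on the ball $\|X-X^*\|\le r$, where $r=C_0d_0$. If $\alpha\kappa_n\le\sigma$ and $\alpha l_r\le\beta$, then the iterates of \eqref{alg} satisfy:

(i) $d_k\le Cd_0$ for all $k$, and $\sum_{k\ge1}e_k^2\le Cd_0^2$;

(ii) $(X_k,\Lambda_k)$ converges to a saddle point. In particular, all the estimates $x_{i,k}$ converge to the same optimal solution of \eqref{prob}.
\end{thm}

The second theorem gives the rates. Let $\bar X_k=\frac1k\sum_{j=1}^kX_j$.

\begin{thm}\label{thm2}
Under the assumptions of Theorem \ref{thm1}, the following hold for $k\ge1$:

(i) $e_k\le Ce_j$ whenever $1\le j\le k$;

(ii) $e_k\le Cd_0/\sqrt k$, and $\sqrt k\,e_k\to0$;

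(iii) $\alpha|\widetilde f(X_k)-f^*|\le C(d_0+\|\Lambda^*\|)\,e_k$;

(iv) $\alpha\|\mathbf L\bar X_k\|\le Cd_0/k$ and $\alpha|\widetilde f(\bar X_k)-f^*|\le Cd_0(d_0+\|\Lambda^*\|)/k$.
\end{thm}

The third theorem shows that the conditions on the graph and the step size are exact. We say that \eqref{alg} \emph{solves} a problem if, for all initial values, the estimates $x_{i,k}$ converge to a common optimal solution.

\begin{thm}\label{thm3}
Let $\mathcal G$ be any weighted digraph with $n\ge2$ nodes, and let $\alpha>0$ and $l\ge0$. The algorithm \eqref{alg} solves every problem in $\mathcal P(l)$ if and only if $\mathcal G$ is undirected and connected and \eqref{new} holds.
\end{thm}

\begin{rem}
For globally Lipschitz gradients the radius $r$ plays no role, and \eqref{new} strictly contains \eqref{old}. In the local case, the hypotheses differ from those of \cite{LCF} in two ways. First, we take $f_i$ convex on $\R^m$, and not only on $\Omega_i$; this is the setting of the cocoercivity lemma used in \cite{LCF}. Second, we measure $l_r$ on a full ball, whose radius is larger than the one in \cite{LCF} by a factor depending on $\sigma$ and $\beta$. For $\sigma\le2/3$, inequality \eqref{energy} below gives $d_k\le\sqrt{9/7}\,d_0$, so $C_0=3.5$ suffices. We do not compute $C_0$ for larger $\sigma$.
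\end{rem}

\subsection{Proof of Theorem \ref{thm1}}

In this subsection and the next, $S$ is symmetric and $0\preceq S\preceq\sigma I$. Put $\mu=\frac12(2-\sigma+\frac12\sigma^2-\beta)\in(0,1)$. Since $s-s^2/2$ increases on $[0,1]$,
\begin{equation}\label{margin}
\beta+2\mu+s-\tfrac12s^2\le2\qquad\text{for }0\le s\le\sigma .
\end{equation}

Write $z=e^{\ii\omega}$. A \emph{multiplier} is a function $M(\omega)=\sum_{j\in\mathbb Z}\gamma_jz^j$ with real, absolutely summable coefficients. It acts on bounded two-sided sequences by $(Mu)_k=\sum_j\gamma_ju_{k+j}$. Set
\[
R=\re M,\qquad b=\im(e^{\ii\omega/2}M),\qquad\rho=2\sin(\omega/2).
\]
We call $M$ \emph{admissible} if $R>0$ and $b\ge0$ on $[0,\pi]$, and if, at each $\omega\in[0,\pi]$ where $b>0$,
\begin{equation}\label{adm}
\rho-\frac{s^2}\rho\ge\Big(2-\mu-\frac{s^2}2\Big)\frac bR\qquad\text{for }0\le s\le\sigma .
\end{equation}
For $s=\sigma$ the left side is negative at low frequencies, so $b$ has to vanish on a whole interval. The first lemma achieves this. Its construction is modeled on the interpolation formulas used to prove Bernstein's inequality \cite[Chapter 11]{Boas}.

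\begin{lem}\label{M0}
Let $h_j=\frac{3\sqrt3}{2\pi j(j+1)}$ for integers $j\equiv1\pmod6$, and $h_j=0$ otherwise. Then $h_j\ge0$ and $\sum_jh_j=\frac12$. Let $R_0$ and $b_0$ be the functions associated with $M_0=1-\sum_jh_jz^j$. Then $R_0\ge\frac12$, $b_0=0$ on $[0,\pi/3]$, $b_0>0$ on $(\pi/3,\pi]$, and
\begin{equation}\label{base}
\rho-\frac{s^2}\rho\ge\Big(2-\frac{s^2}2\Big)\frac{b_0}{R_0}\qquad\text{for }\frac\pi3\le\omega\le\pi,\quad0\le s\le1 .
\end{equation}
In particular, $M_0$ is admissible.
\end{lem}
\textbf{Proof:} On $[0,\pi/3]$ define $H(\omega)=\frac{\sqrt3}2e^{\ii\pi/6}+\frac12e^{-\ii(\omega+2\pi/3)}$. We have $H(0)=\frac12$ and $H(\pi/3)=\frac12e^{\ii\pi/3}$. So the rule $H(\omega+\pi/3)=e^{\ii\pi/3}H(\omega)$ extends $H$ to a continuous $2\pi$-periodic function. By this rule, the $j$th Fourier coefficient of $H$ vanishes unless $j\equiv1\pmod6$, and in that case it equals
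\[
\frac3\pi\int_0^{\pi/3}H(\omega)e^{-\ii j\omega}\,d\omega=\frac3\pi\cdot\frac{\sqrt3}2\Big(\frac1j-\frac1{j+1}\Big)=h_j .
\]
Thus $M_0=1-H$, $\sum_jh_j=H(0)=\frac12$, and $R_0\ge\frac12$. Explicitly,
\[
M_0(\omega)=\begin{cases}
e^{-\ii\omega/2}\cos(\omega/2-\pi/3),&0\le\omega\le\pi/3,\\[2pt]
1-\frac{\sqrt3}2\ii-\frac12e^{-\ii\omega},&\pi/3\le\omega\le2\pi/3,\\[2pt]
\frac74-\frac{\sqrt3}4\ii-\frac12e^{\ii(2\pi/3-\omega)},&2\pi/3\le\omega\le\pi .
\end{cases}
\]
Hence $b_0=0$ on the first interval, and $b_0=\frac32\sin\frac\omega2-\frac{\sqrt3}2\cos\frac\omega2$ on the other two.

For $\omega\in[\pi/3,\pi]$ put $t=\cot(\omega/2)/\sqrt3\in[0,1]$. Then
\[
\cos\omega=\frac{3t^2-1}{3t^2+1},\qquad\sin\omega=\frac{2\sqrt3\,t}{3t^2+1},\qquad b_0=\tfrac34\rho(1-t),\qquad\rho-\frac1\rho=\tfrac34\rho(1-t^2)=(1+t)b_0 .
\]
On the second interval $2R_0=(3t^2+3)/(3t^2+1)$, and on the third $2R_0=(12t^2-3t+3)/(3t^2+1)$. Therefore $2R_0(1+t)-3$ equals
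\[
\frac{3t(1-t)^2}{3t^2+1}\qquad\text{and}\qquad\frac{12t^3}{3t^2+1}
\]
on these two intervals, respectively. Both expressions are nonnegative, which proves \eqref{base} for $s=1$. The case $s=0$ follows, because $\rho\le2$ implies $\rho\ge\frac43(\rho-1/\rho)$. Both sides of \eqref{base} are affine in $s^2$, so the proof is complete. \done

The \emph{$K$-truncation} of a sequence is the two-sided sequence that agrees with it for $1\le k\le K$ and is zero elsewhere. A pair of sequences $(u_k,q_k)$ is \emph{$M$-positive} if, for every $K$, their $K$-truncations satisfy $\sum_k\ip{q_k}{(Mu)_k}\ge0$. The next lemma will be applied twice, to the iterates and to their increments.

\begin{lem}\label{apriori}
Let $M$ be admissible. Let $w_k=(x_k,y_k)$, $g_k$ $(k\ge0)$ and $\xi_k$ $(k\ge1)$ satisfy, for $k\ge1$,
\begin{equation}\label{lin}
x_k-x_{k-1}+Dx_{k-1}+Sy_{k-1}+g_{k-1}+\xi_k=0,\qquad y_k-y_{k-1}-Sx_k=0 .
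\end{equation}
Put $p_k=x_k-g_k/\beta$, and assume that

(a) $\ip{\xi_k}{x_k}\ge0$ for $k\ge1$, and $\ip{p_k}{g_k}\ge0$ for $k\ge0$;

(b) the pairs $(x_k,\xi_k)$ and $(g_k,p_k)$ are $M$-positive;

(c) $w_k\to0$.

\noindent Then, with a constant $C_M$ that depends only on $\sigma$, $\beta$ and $M$,
\begin{equation}\label{bound}
\sup_{k\ge0}\|w_k\|^2+\sum_{k\ge1}\Big(\|w_k-w_{k-1}\|^2+\ip{\xi_k}{x_k}+\ip{g_k}{x_k}\Big)\le C_M\|w_0\|^2 .
\end{equation}
\end{lem}
\textbf{Proof:} By (a), $\|g_k\|^2\le\beta\ip{g_k}{x_k}$, and so $\|g_k\|\le\beta\|x_k\|$. By (c), $\Gamma=\sup_{k\ge0}\|w_k\|$ is finite. The value of $C_M$ may change from line to line.

\emph{Step 1: an energy inequality.} Let $V_k=\|w_k\|^2-\frac12\|Sx_k\|^2$, so that $\frac12\|w_k\|^2\le V_k\le\|w_k\|^2$. With $u=x_k-x_{k-1}$ and $v=x_k+x_{k-1}$, we have
\begin{align*}
2\ip{x_k}u&=\|x_k\|^2-\|x_{k-1}\|^2+\|u\|^2,\\
2\ip{x_k}{Dx_{k-1}}&=\tfrac12\ip v{Dv}-\tfrac12\ip u{Du},\\
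2\ip{x_k}{Sy_{k-1}}&=\|y_k\|^2-\|y_{k-1}\|^2-\tfrac12\big(\|Sx_k\|^2-\|Sx_{k-1}\|^2\big)-\tfrac14\|Su\|^2-\tfrac14\|Sv\|^2,\\
2\ip{x_k}{g_{k-1}}&\ge2\ip{x_{k-1}}{g_{k-1}}-\tfrac2{\beta+\mu}\|g_{k-1}\|^2-\tfrac{\beta+\mu}2\|u\|^2\ge\mu\ip{x_{k-1}}{g_{k-1}}-\tfrac{\beta+\mu}2\|u\|^2 .
\end{align*}
The last inequality uses $\beta+\mu\le2$. Take the inner product of the first equation in \eqref{lin} with $2x_k$, insert these relations, and use \eqref{margin}. This gives
\begin{equation}\label{energy}
V_k-V_{k-1}+\tfrac\mu2\|x_k-x_{k-1}\|^2+2\ip{\xi_k}{x_k}+\mu\ip{g_{k-1}}{x_{k-1}}\le\tfrac12\ip v{(\tfrac32S^2-S)v} .
\end{equation}
Since $S\succeq S^2$, the right side is at most $\frac12(\|Sx_k\|^2+\|Sx_{k-1}\|^2)$.

\emph{Step 2: a bound on $\sum_k\|Sx_k\|^2$.} Fix $K$. In this step, all sequences under a summation sign are $K$-truncated. The truncations satisfy \eqref{lin} at every $k\in\mathbb Z$ except $k=1$ and $k=K+1$. At these two indices the left sides of \eqref{lin} have norm at most $C\|w_0\|$ and $C\|w_K\|$, respectively. Pair the first equation with $(Mx)_k$ and the second with $(My)_k$, sum over $\mathbb Z$, and use (b). We obtain
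\begin{equation}\label{J}
\begin{split}
J:=\sum_k\Big[&\ip{x_k-x_{k-1}+Dx_{k-1}+Sy_{k-1}+g_{k-1}}{(Mx)_k}\\
&+\ip{y_k-y_{k-1}-Sx_k}{(My)_k}-\ip{p_k}{(Mg)_k}\Big]\le C_M(\|w_0\|+\|w_K\|)\Gamma .
\end{split}
\end{equation}

In an orthonormal eigenbasis of $S$, the sum $J$ splits over the coordinates. Consider a coordinate with eigenvalue $s$, and put $\nu=s-s^2\in[0,1]$. Let $\hat x,\hat y,\hat g$ be the transforms $\sum_k(\cdot)_kz^{-k}$ of this coordinate of the truncated sequences. From the definitions of $R$ and $b$, for $\omega\in[0,\pi]$,
\[
\re[(1-z)M]=\rho b,\qquad\re[zM]=R-\rho b,\qquad|\overline{zM}-M|=2b .
\]
By Parseval's identity, the contribution of this coordinate to $J$ is $\frac1\pi\int_0^\pi Q\,d\omega$, where
\[
Q=\big[\rho b+\nu(R-\rho b)\big]|\hat x|^2+\rho b|\hat y|^2+\frac R\beta|\hat g|^2+\re\Big[(\overline{zM}-M)\,\overline{\hat x}\,(s\hat y+\hat g)\Big].
\]
For $\omega\in(0,\pi]$, minimizing over $\hat y$ and $\hat g$ gives
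\[
Q\ge\Big[\nu(R-\rho b)+b\Big(\rho-\frac{s^2}\rho\Big)-\frac{\beta b^2}R\Big]|\hat x|^2 .
\]
By \eqref{adm} and \eqref{margin}, the last two terms in the bracket add up to at least $(\nu+\mu)b^2/R$. Since $\rho\le2$ and $b\ge0$, the bracket is at least
\[
\frac{\nu(R-b)^2+\mu b^2}R\ge\frac{\mu\nu R}2\ge\frac{\mu(1-\sigma)\min R}2\,s^2 .
\]
Hence $\sum_{k=1}^K\|Sx_k\|^2\le C_MJ$. Let $K\to\infty$ in \eqref{J} and use (c). This yields
\begin{equation}\label{Sx}
\sum_{k\ge1}\|Sx_k\|^2\le C_M\|w_0\|\Gamma .
\end{equation}

\emph{Step 3.} Sum \eqref{energy} over $k$, and use \eqref{Sx}, $y_k-y_{k-1}=Sx_k$ and $\|w_0\|\le\Gamma$. We find that the left side of \eqref{bound} is at most $C_M\|w_0\|\Gamma$. It is also at least $\Gamma^2$. So $\Gamma\le C_M\|w_0\|$, and \eqref{bound} follows. \done

We now remove assumption (c) by continuation in the initial value. For a trajectory of \eqref{err}, let $g_k=\nabla F(x_k)$ and define $\xi_k$ by \eqref{lin}. Then $\xi_k\in\partial\psi(x_k)$ for $k\ge1$.

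\begin{lem}\label{global}
Let $\psi$ and $F$ be any centered functions, with $F$ being $\beta$-smooth. Then every trajectory of \eqref{err} satisfies \eqref{bound}, with a constant that depends only on $\sigma$ and $\beta$.
\end{lem}
\textbf{Proof:} \emph{Step 1: trajectories that tend to zero.} Let $\Theta$ be centered and $q_k\in\partial\Theta(u_k)$. This inclusion survives truncation, because $0\in\partial\Theta(0)$. For the truncated sequences we have $\ip{q_k}{u_k}\ge0$ and
\[
\sum_k\ip{q_k}{u_k-u_{k+j}}\ge\sum_k\big[\Theta(u_k)-\Theta(u_{k+j})\big]=0\qquad\text{for all }j\in\mathbb Z .
\]
Since $M_0=\frac12+\sum_jh_j(1-z^j)$, the pair $(u_k,q_k)$ is $M_0$-positive. Apply this to $\Theta=\psi$ and, by \eqref{Phi}, to $\Theta=\Phi$. Conditions (a) and (b) of Lemma \ref{apriori} then hold with $M=M_0$. So \eqref{bound} holds whenever $w_k\to0$.

\emph{Step 2: regularization.} For a centered $\Theta$ and $\varepsilon>0$, let $\Theta^\varepsilon(x)=\min_{\|a\|\le\varepsilon}\Theta(x+a)$. This function is centered, vanishes for $\|x\|\le\varepsilon$, and has conjugate $\Theta^{\#}+\varepsilon\|\cdot\|$. Moreover $\partial\Theta^\varepsilon(x)\subset\partial\Theta(x+a)$ for a minimizing $a$. Replace $F$ and $\psi$ in \eqref{err} by
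\[
F^\varepsilon\qquad\text{and}\qquad\psi_\varepsilon=\psi^\varepsilon+\tfrac\varepsilon2\|\cdot\|^2 ,
\]
and call the resulting continuous map $T_\varepsilon$. By Lemma \ref{conj}, $F^\varepsilon$ is $\beta$-smooth. So Step 1 applies to $T_\varepsilon$, with a constant independent of $\varepsilon$.

The component of $y_k$ in $\ker S$ is constant and does not affect the other variables. We may therefore work in the invariant space $\mathcal H=\R^{mn}\times\operatorname{range}S$. Near the origin $T_\varepsilon$ is linear. On $\ker S$ it multiplies $x$ by $1/(1+\varepsilon)$. For an eigenvalue $s>0$ of $S$, its characteristic polynomial is proportional to
\[
(1+\varepsilon)\lambda^2-(2+\varepsilon-s)\lambda+1-s+s^2 .
\]
This polynomial is positive at $\lambda=\pm1$, and $0<1-s+s^2<1+\varepsilon$. So both roots lie in the open unit disc. The origin is thus locally asymptotically stable in $\mathcal H$, and its basin of attraction $\mathcal B$ is open and nonempty.

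\emph{Step 3: the basin is closed.} Let $w_0$ lie in the closure of $\mathcal B$. Each term in \eqref{bound} is nonnegative and continuous in $w_0$, so \eqref{bound} holds for the trajectory starting at $w_0$. Since $\ip{\xi_k}{x_k}\ge\varepsilon\|x_k\|^2$, we get $x_k\to0$. For large $k$ we then have $g_k=0$ and $\xi_k=\varepsilon x_k$. Now \eqref{lin} gives $Sy_k\to0$, hence $y_k\to0$ and $w_0\in\mathcal B$. As $\mathcal H$ is connected, $\mathcal B=\mathcal H$. So \eqref{bound} holds for every trajectory of $T_\varepsilon$.

\emph{Step 4: the limit $\varepsilon\to0$.} The inclusion in Step 2 gives $\|\nabla F^\varepsilon(x)-\nabla F(x)\|\le\beta\varepsilon$. If $x=\prox_{\psi_\varepsilon}(u)$, then $\|x\|\le\|u\|$ and $x+a=\prox_\psi(u+a-\varepsilon x)$ for some $\|a\|\le\varepsilon$. Hence $\|x-\prox_\psi(u)\|\le\varepsilon(2+\|u\|)$. So $T_\varepsilon$ converges locally uniformly to the map in \eqref{err}, and \eqref{bound} passes to the limit on every finite time interval. \done

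\textbf{Proof of Theorem \ref{thm1}:} Let $C_1^2$ be the constant in Lemma \ref{global}, and set $C_0=3C_1$. The gradient of the function $F$ from Section 3.2 is $\beta$-Lipschitz on the ball of radius $3C_1d_0$. By Lemma \ref{ext}, there is a centered $\beta$-smooth function with the same values and gradients on the ball of radius $C_1d_0$. By Lemma \ref{global}, the trajectory of \eqref{err} for this function keeps $x_k$ in that ball. By induction it coincides with the trajectory of the algorithm. So we may assume from now on that $F$ is $\beta$-smooth, and (i) follows from \eqref{bound}.

By (i), the sequence $w_k$ has a cluster point $w^\infty=(x^\infty,y^\infty)$, and $e_k\to0$. By continuity $w^\infty$ is a fixed point of \eqref{err}. This means that $Sx^\infty=0$ and $\xi^\infty:=-\nabla F(x^\infty)-Sy^\infty\in\partial\psi(x^\infty)$. Hence $w_k-w^\infty$ obeys \eqref{err} with the centered functions
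\[
F(x^\infty+x)-F(x^\infty)-\ip{\nabla F(x^\infty)}x\qquad\text{and}\qquad\psi(x^\infty+x)-\psi(x^\infty)-\ip{\xi^\infty}x .
\]
Lemma \ref{global}, applied from time $j$, gives $\|w_k-w^\infty\|\le C_1\|w_j-w^\infty\|$ for all $k\ge j$. The right side can be made arbitrarily small, so $w_k\to w^\infty$. The limit of $(X_k,\Lambda_k)$ is a fixed point of \eqref{alg}, and thus a saddle point. \done

\subsection{Proof of Theorem \ref{thm2}}

The increments of a trajectory satisfy \eqref{lin}, but they need not lie in the graph of a subdifferential. They therefore require a different multiplier.

\begin{lem}\label{M1}
There is an admissible multiplier $M_1$, depending only on $\sigma$ and $\beta$, with the following property. If $\Theta$ is a proper convex function and $q_k\in\partial\Theta(u_k)$ for $k\ge1$, then the pair $(u_{k+1}-u_k,\,q_{k+1}-q_k)$ is $M_1$-positive.
\end{lem}
\textbf{Proof:} \emph{Step 1: construction.} Let $0<\delta<\pi/6$, and let $\chi$ be the probability density of a sum of four independent random variables, each uniform on $[-\delta/4,\delta/4]$. It is even, continuous and supported in $[-\delta,\delta]$, and $\chi(0)>0$. Put
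\[
\chi_j=\int\chi(\omega)e^{-\ii(j+1/2)\omega}\,d\omega=\Big(\frac{\sin(\delta(j+\frac12)/4)}{\delta(j+\frac12)/4}\Big)^4\ge0 .
\]
The functions $e^{\ii(j+1/2)\omega}$ form an orthogonal basis of $L^2(-\pi,\pi)$. So $\sum_j\chi_je^{\ii(j+1/2)\omega}=2\pi\chi(\omega)$ on $[-\pi,\pi]$.

Let $U_0=e^{\ii\omega/2}M_0$, and let $U_\delta=U_0*\chi$ be its convolution with $\chi$ on $\R$. Then
\[
U_\delta(\omega)=\chi_0e^{\ii\omega/2}-\sum_jh_j\chi_je^{\ii(j+1/2)\omega},
\]
and $U_\delta\to U_0$ uniformly as $\delta\to0$. In particular, the real number $U_\delta(0)$ tends to $\frac12$. So $\tau=U_\delta(0)/(2\pi\chi(0))$ is positive for small $\delta$. Define
\[
c_j=(h_j+\tau)\chi_j\ge0,\qquad G(\omega)=\sum_jc_j(1-z^j).
\]
We have $\sum_jj^2c_j<\infty$, and the choice of $\tau$ gives $\sum_jc_j=\chi_0$. Consequently
\begin{equation}\label{G}
e^{\ii\omega/2}G=U_\delta-2\pi\tau\chi,\qquad\im(e^{\ii\omega/2}G)=b_0*\chi\qquad\text{on }[-\pi,\pi].
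\end{equation}
The function $b_0$ is odd and satisfies $b_0(2\pi-\omega)=b_0(\omega)$. By Lemma \ref{M0}, it vanishes on $[-\pi/3,\pi/3]$ and is nonnegative on $[0,2\pi]$. Thus $b_0*\chi$ is nonnegative on $[0,\pi]$ and vanishes for $|\omega|\le\pi/3-\delta$. Differentiating the second identity in \eqref{G} at $\omega=0$ gives
\begin{equation}\label{mean}
\sum_jjc_j=0 .
\end{equation}
So $G=\sum_jc_j\,[1-z^j+j(z-1)]$. Each bracket is $(z-1)^2$ times a Laurent polynomial whose coefficients have absolute sum $j(j-1)/2$. It follows that
\[
M_1=\frac G{(z^{-1}-1)(z-1)}=\frac G{\rho^2}
\]
has real, absolutely summable coefficients.

\emph{Step 2: admissibility.} Let $R_1$ and $b_1$ be the functions associated with $M_1$. We have $R_1\ge c_1(1-\cos\omega)/\rho^2=c_1/2>0$. By \eqref{G}, $b_1\ge0$ on $[0,\pi]$ and $b_1=0$ on $[0,\pi/3-\delta]$. On $[\pi/6,\pi]$ the function $\chi$ vanishes, so $b_1/R_1\to b_0/R_0$ uniformly there as $\delta\to0$.

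The continuous function
\[
\rho-\frac{s^2}\rho-\Big(2-\mu-\frac{s^2}2\Big)\frac{b_0}{R_0}
\]
is strictly positive on the compact set $[\pi/3,\pi]\times[0,\sigma]$. Indeed, it equals $1-s^2$ at $\omega=\pi/3$, and by \eqref{base} it is at least $\mu b_0/R_0>0$ for $\omega>\pi/3$. Therefore $M_1$ satisfies \eqref{adm} on $[\pi/3-\delta,\pi]$ once $\delta$ is small enough. Fix such a $\delta$; it depends only on $\sigma$ and $\beta$.

\emph{Step 3: positivity.} Fix $K$. Redefine $(u_k,q_k)$ to be $(u_1,q_1)$ for $k\le1$ and $(u_{K+1},q_{K+1})$ for $k\ge K+1$. Then $u'_k=u_{k+1}-u_k$ and $q'_k=q_{k+1}-q_k$ are the $K$-truncations of the increments. By the definition of $M_1$, we have $(Gu)_k=(M_1u')_{k-1}-(M_1u')_k$. Summation by parts and the subgradient inequality give
\begin{align*}
\sum_k\ip{q'_k}{(M_1u')_k}&=\sum_k\ip{q_k}{(Gu)_k}=\sum_jc_j\sum_k\ip{q_k}{u_k-u_{k+j}}\\
&\ge\sum_jc_j\sum_k\big[\Theta(u_k)-\Theta(u_{k+j})\big]=\big[\Theta(u_1)-\Theta(u_{K+1})\big]\sum_jjc_j .
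\end{align*}
The double sums converge absolutely, because the terms of the inner sums are uniformly bounded and at most $K+|j|$ of them are nonzero. The last expression is zero by \eqref{mean}. \done

\textbf{Proof of Theorem \ref{thm2}:} As in the proof of Theorem \ref{thm1}, we may assume that $F$ is $\beta$-smooth.

(i) The increments $w_{k+1}-w_k$, $g_{k+1}-g_k$ and $\xi_{k+1}-\xi_k$ satisfy \eqref{lin}. We check the assumptions of Lemma \ref{apriori} for them, with $M=M_1$. Condition (a) holds because $\partial\psi$ and $\partial\Phi$ are monotone. Condition (b) is Lemma \ref{M1} for $\Theta=\psi$ and $\Theta=\Phi$. Condition (c) follows from Theorem \ref{thm1}(i). Hence $e_k\le Ce_1$ for all $k\ge1$. The same argument, started at time $j-1$, gives (i).

(ii) By (i), $ke_k^2\le C\sum_{k/2\le j\le k}e_j^2$. By Theorem \ref{thm1}(i), the right side is at most $Cd_0^2$ and tends to zero.

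(iii) For $X\in\Omega$ with $\|X-X^*\|\le C_1d_0$, the definitions of $F$ and $\psi$ give
\begin{equation}\label{gap}
\alpha(\widetilde f(X)-f^*)+\ip{\Lambda^*}{SX}=(F+\psi)(X-X^*)\ge0 .
\end{equation}
By convexity, $(F+\psi)(x_k)\le\ip{g_k+\xi_k}{x_k}$. By \eqref{lin} and Theorem \ref{thm1}(i),
\[
\ip{g_k+\xi_k}{x_k}=\ip{g_k-g_{k-1}-(x_k-x_{k-1})}{x_k}-\ip{(I-S)x_{k-1}+y_{k-1}}{y_k-y_{k-1}}\le Cd_0e_k .
\]
Together with \eqref{gap} and $\|SX_k\|\le e_k$, this proves (iii).

(iv) We have $S\bar X_k=(y_k-y_0)/k$, which gives the first bound. Jensen's inequality and \eqref{bound} give
\[
(F+\psi)(\bar X_k-X^*)\le\frac1k\sum_{j=1}^k\ip{g_j+\xi_j}{x_j}\le\frac{Cd_0^2}k .
\]
The second bound now follows from \eqref{gap}. \done

\subsection{Proof of Theorem \ref{thm3}}

Here $\mathcal L$ need not be symmetric, and we write $A=\alpha\mathcal L$. The superscript $H$ denotes the conjugate transpose, and we identify $\R^4$ with $\mathbb C^2$. Nearly parallel subspaces are a standard source of slow convergence in splitting methods \cite{DY}. The next lemma uses them to detect asymmetry of the weights.

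\begin{lem}\label{planes}
Suppose that $\ker\mathcal L=\R\mathbf 1$ and $\mathbf 1^T\mathcal L=0$. Let $v\in\mathbb C^n$ and $\eta\in\mathbb C$ satisfy $\eta^2=-v^HA^2v/n\ne0$. Consider the problem
\[
f_i=0,\qquad\Omega_i=\{(t,\varepsilon v_it):t\in\mathbb C\}\subset\R^4 .
\]
For all small $\varepsilon>0$, the algorithm \eqref{alg} has a trajectory $(X_k,\Lambda_k)=(1+\zeta)^k(X_0,\Lambda_0)$ with $X_0\ne0$ and $\zeta=\varepsilon\eta+O(\varepsilon^2)$.
\end{lem}
\textbf{Proof:} Let $Z=\mathrm{diag}(v)$ and $B(\zeta)=\zeta^2I+\zeta A+A^2$. For $t\in\mathbb C^n$ and $\zeta\ne0$, take $x_{i,0}=(t_i,\varepsilon v_it_i)$ and $\Lambda_0=SX_0/\zeta$. The stated sequence satisfies the dual update. It satisfies the primal update exactly when $(\zeta I+S+S^2/\zeta)X_0$ is orthogonal to $\Omega$, that is, when
\begin{equation}\label{pencil}
\big[B(\zeta)+\varepsilon^2Z^HB(\zeta)Z\big]t=0 .
\end{equation}
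The matrix $B(\zeta)$ is block diagonal with respect to $\mathbb C\mathbf 1\oplus\mathbf 1^\perp$. Its first block is $\zeta^2$, and its second block is invertible at $\zeta=0$. For small $\zeta$ and $\varepsilon$, the matrix in \eqref{pencil} is therefore singular exactly when its Schur complement
\[
\zeta^2+\varepsilon^2v^HB(\zeta)v/n+\varepsilon^4\varrho(\zeta,\varepsilon)
\]
vanishes, where $\varrho$ is analytic near $(0,0)$. Substitute $\zeta=\varepsilon u$ and divide by $\varepsilon^2$. The result is analytic in $(u,\varepsilon)$ near $(\eta,0)$ and equals $u^2-\eta^2$ at $\varepsilon=0$. The implicit function theorem provides a root $u=\eta+O(\varepsilon)$, and with it a nonzero solution $t$ of \eqref{pencil}. \done

\textbf{Proof of Theorem \ref{thm3}:} For sufficiency, apply Theorem \ref{thm1} with $\sigma=\alpha\kappa_n$ and any $\beta>\alpha l$ that satisfies \eqref{region}. For necessity, assume that \eqref{alg} solves every problem in $\mathcal P(l)$. All problems used below satisfy A1 with $x^*=0$.

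\emph{Step 1: the kernels of $\mathcal L$ and $\mathcal L^T$.} Take $m=1$ and $\Omega_i=\R$. If $f_i=0$ and $\mathcal Lv=0$, then $(v,0)$ is a fixed point. So $v\in\R\mathbf 1$, and $\ker\mathcal L=\R\mathbf 1$. Next let $q\ne0$ satisfy $q^T\mathcal L=0$, and take $f_i(x)=c_ix$ with $\sum_ic_i=0$. Then $q^TX_{k+1}=q^TX_k-\alpha q^Tc$, and convergence forces $q^Tc=0$. Since this holds for all $c\perp\mathbf 1$, we get $q\in\R\mathbf 1$, that is, $\mathbf 1^T\mathcal L=0$.

\emph{Step 2: symmetry.} Suppose that $A^2$ is not symmetric. Then $v^HA^2v\notin\R$ for some $v\in\mathbb C^n$, and we may choose $\eta$ in Lemma \ref{planes} with $\re\eta>0$. For small $\varepsilon$ we get $|1+\zeta|>1$, so $\|X_k\|\to\infty$. This is a contradiction, so $A^2$ is symmetric.

On $\mathbf 1^\perp$, the eigenvalues of $A$ have positive real parts and real squares. So they are positive numbers. Each eigenspace of $A^2$ in $\mathbf 1^\perp$ is invariant under $A$, and on it $(A-sI)(A+sI)=0$ for some $s>0$. As $A+sI$ is invertible, $A=sI$ on that eigenspace. Hence $A$ is symmetric. By Step 1, the graph is also connected.

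\emph{Step 3: the step size.} Put $s=\alpha\kappa_n$, and let $v\perp\mathbf 1$ be an eigenvector of $\mathcal L$ for $\kappa_n$. Take $\Omega_i=\R$ and $f_i(x)=hx^2/2$ with $0\le h\le l$. If
\[
(\lambda-1)^2+(s+\alpha h)(\lambda-1)+s^2=0 ,
\]
then $X_k=\re(\lambda^k)\,v$, $\Lambda_k=\re\big(s\lambda^k/(\lambda-1)\big)\,v$ is a trajectory. It does not approach consensus when $|\lambda|\ge1$.

For $h=0$, one root is $\lambda=1+se^{2\pi\ii/3}$, and $|\lambda|^2=1-s+s^2$. So $s<1$. If $\alpha l\ge2-s+s^2/2$, we may choose $h$ with $\alpha h=2-s+s^2/2$, and then $\lambda=-1$ is a root. So $\alpha l<2-s+s^2/2$, and \eqref{new} holds. \done

\section{Examples}

Three examples, all computed by hand, illustrate the results.

\textbf{Example 5.1.} Consider the Metropolis weights $a_{ij}=1/(1+\max\{\deg i,\deg j\})$ on the edges of a connected graph. The star around a node of maximal degree has largest Laplacian eigenvalue $1$, so $\kappa_n\ge1$. Condition \eqref{old} therefore never allows $\alpha>1/2$. The second experiment in \cite{LCF} uses Metropolis weights with $l=1$ and $\alpha=0.8$, which lies outside \eqref{old}. By Theorem \ref{thm3}, this step size solves all of $\mathcal P(1)$ precisely when $\kappa_n<5/4$.

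\textbf{Example 5.2.} This example shows that monotonicity alone cannot give Theorem \ref{thm1}. Let $s=\alpha\kappa_n\in(2/3,1)$ and $F=0$, and identify $\R^2$ with $\mathbb C$. In \eqref{err}, replace $\partial\psi$ by the maximal monotone map $x\mapsto\ii\gamma x$ with $\gamma\in\R$, which acts on each agent separately. There is a nonzero trajectory proportional to $z^k$ if
\[
z^{-1}\Big(z-1+s+\frac{s^2}{z-1}\Big)=-\ii\gamma .
\]
For $z=e^{\ii\omega}$, the real part of the left side is $\frac12(1-s+s^2)\rho^2+s-\frac32s^2$. It vanishes at $\rho^2=(3s^2-2s)/(1-s+s^2)\in(0,1)$. For the corresponding $\gamma$, the iterates rotate forever. So any proof for $\alpha\kappa_n>2/3$ must use more than the monotonicity of the normal cones. Ours uses the fact that they are subdifferentials, in Lemmas \ref{global} and \ref{M1}.

\textbf{Example 5.3.} This example shows that the bound $e_k\le Cd_0/\sqrt k$ is of the best possible order. Fix any connected undirected graph and any $\alpha$ with $\alpha\kappa_n<1$. Apply Lemma \ref{planes} with a real vector $v\notin\R\mathbf 1$. Then $\eta$ is purely imaginary, so $|1+\zeta|=1+O(\varepsilon^2)$. With the saddle point $(0,0)$, the trajectory of the lemma has
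\[
e_k=|\zeta|\,|1+\zeta|^{k-1}d_0 .
\]
For each large $k$, the choice $\varepsilon=k^{-1/2}$ gives a problem in $\R^4$ with $e_k\ge c\,d_0/\sqrt k$, where $c>0$ does not depend on $k$.

\section{Conclusion}

We have determined all graphs and constant step sizes for which the projected primal-dual algorithm of \cite{LCF} solves every smooth convex problem that admits Lagrange multipliers. On a connected undirected graph, the step size limits are those of unconstrained scalar quadratic problems, so constraints and nonquadratic costs impose no further restriction. In the whole region, the last iterate has errors $o(1/\sqrt k)$ and the time average has errors $O(1/k)$. If the weights are not symmetric, no step size works for all problems.

Two questions remain open. One is the best dependence of the constants on the distance to the boundary of \eqref{new}. The other is whether the same region is valid for costs that are convex and smooth only on the local constraint sets.

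\begin{thebibliography}{99}

\bibitem{LCF} J. Lei, H.-F. Chen, H.-T. Fang, Primal-dual algorithm for distributed constrained optimization, Systems Control Lett. 96 (2016); arXiv:1510.08580.

\bibitem{NOP} A. Nedi\'c, A. Ozdaglar, P. A. Parrilo, Constrained consensus and optimization in multi-agent networks, IEEE Trans. Automat. Control 55 (2010).

\bibitem{WE} J. Wang, N. Elia, Control approach to distributed optimization, in: Proc. 48th Allerton Conference, 2010.

\bibitem{EXTRA} W. Shi, Q. Ling, G. Wu, W. Yin, EXTRA: An exact first-order algorithm for decentralized consensus optimization, SIAM J. Optim. 25 (2015).

\bibitem{PGEXTRA} W. Shi, Q. Ling, G. Wu, W. Yin, A proximal gradient algorithm for decentralized composite optimization, IEEE Trans. Signal Process. 63 (2015).

\bibitem{LiYan} Z. Li, M. Yan, New convergence analysis of a primal-dual algorithm with large stepsizes, Adv. Comput. Math. 47 (2021); arXiv:1711.06785.

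\bibitem{YanLi} M. Yan, Y. Li, On the improved conditions for some primal-dual algorithms, J. Sci. Comput. (2024).

\bibitem{BUG} S. Banert, M. Upadhyaya, P. Giselsson, The Chambolle--Pock method converges weakly with $\theta>1/2$ and $\tau\sigma\|L\|^2<4/(1+2\theta)$, arXiv:2309.03998.

\bibitem{Upa} M. Upadhyaya, The Chambolle--Pock method converges weakly with $0<\theta\le1/2$ and $\tau\sigma\|L\|^2<4\theta(2-\theta)/(1-2\theta+9\theta^2-4\theta^3)$, arXiv:2604.06423.

\bibitem{Davis} D. Davis, Convergence rate analysis of primal-dual splitting schemes, SIAM J. Optim. 25 (2015).

\bibitem{DY} D. Davis, W. Yin, Convergence rate analysis of several splitting schemes, in: Splitting Methods in Communication, Imaging, Science, and Engineering, Springer, 2016.

\bibitem{DaiYan} S. Dai, M. Yan, Unified ergodic primal-dual gap rates with unhalved primal stepsizes, arXiv:2606.21482.

\bibitem{GC} B. Gharesifard, J. Cort\'es, Distributed continuous-time convex optimization on weight-balanced digraphs, IEEE Trans. Automat. Control 59 (2014).

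\bibitem{OShea} R. P. O'Shea, An improved frequency time domain stability criterion for autonomous continuous systems, IEEE Trans. Automat. Control 12 (1967).

\bibitem{ZF} G. Zames, P. L. Falb, Stability conditions for systems with monotone and slope-restricted nonlinearities, SIAM J. Control 6 (1968).

\bibitem{WB} J. C. Willems, R. W. Brockett, Some new rearrangement inequalities having application in stability analysis, IEEE Trans. Automat. Control 13 (1968).

\bibitem{MR} A. Megretski, A. Rantzer, System analysis via integral quadratic constraints, IEEE Trans. Automat. Control 42 (1997).

\bibitem{LRP} L. Lessard, B. Recht, A. Packard, Analysis and design of optimization algorithms via integral quadratic constraints, SIAM J. Optim. 26 (2016).

\bibitem{VSL} B. Van Scoy, J. W. Simpson-Porco, L. Lessard, Automated Lyapunov analysis of primal-dual optimization algorithms: An interpolation approach, arXiv:2309.11365.

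\bibitem{BC} H. H. Bauschke, P. L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, 2017.

\bibitem{THG} A. B. Taylor, J. M. Hendrickx, F. Glineur, Smooth strongly convex interpolation and exact worst-case performance of first-order methods, Math. Program. 161 (2017).

\bibitem{Roc} R. T. Rockafellar, Convex Analysis, Princeton University Press, 1970.

\bibitem{Boas} R. P. Boas, Entire Functions, Academic Press, 1954.

\end{thebibliography}
\end{document}
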